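\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bk}{\mathbf k}

\begin{document}

\title{\textbf{Optimal Auctions with Arbitrary Private Priors\\ and Compact Experiment Menus}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller assigns costly experiments to bidders who privately know their priors and learning costs, and then allocates one object. Values are binary, signals have finitely many labels, and types are i.i.d. Ozbek (2026) shows that an optimal mechanism exists if the experiment menu is finite, and approximates optimal revenue by linear programs if the prior support is finite as well. We remove both restrictions. For every type distribution and every compact menu with a continuous cost function and a free uninformative experiment, an optimal mechanism exists. Moreover, a finite linear program at resolution $m$, followed by a finite-dimensional price adjustment, yields a mechanism that is exactly incentive compatible and individually rational and loses $O(1/m)$ revenue. The constant depends only on the number of bidders, the high value, and the largest learning cost. With finitely many priors and independent costs that have a positive Lipschitz density, $m$ suitably placed cost intervals lose only $O(m^{-2})$, and this order cannot be improved. With an interval of priors, common cost intervals can fail to approach optimal revenue at all.
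\end{abstract}

\section{Introduction}

Bidders for a mineral lease or a firm rarely know what the asset is worth when they first approach the seller. They differ in how optimistic they are and in what a survey or an audit would cost them. The seller observes neither, yet decides who may investigate and how thoroughly. Optimism and thoroughness are both matters of degree, so a theory of such sales should accommodate a continuum of priors and a continuum of experiments.

We work in the model of \citet{Ozbek}. Each of $n$ bidders has a value in $\{a,b\}$, a private prior $s$, and a private cost scale $r$. After hearing reports of these types, the seller assigns experiments with finitely many signal labels from a compact menu $\Pi$. Experiment $\pi$ costs its recipient $rC(\pi)$, where $C$ is continuous, and learning nothing is free. Reported signals then determine the allocation and payments. Ozbek's Theorem~1 gives an optimal mechanism when $\Pi$ is finite. His Theorem~2 assumes a finite prior support as well. It divides costs into intervals and obtains exactly incentive-compatible mechanisms whose revenue loss is at most proportional to the interval length. The constant in his bound grows with the inverse square of the smallest gap between priors. He leaves open existence for compact menus and approximation for a continuum of priors.

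The second question needs a different kind of mechanism. If priors fill an interval, incentive compatibility forces any mechanism based on common cost intervals to give all priors the same expected learning cost. We show that the resulting loss can stay bounded away from zero however fine the intervals are. Rounding priors raises a further difficulty. A bidder's prior governs the distribution of her signal and her willingness to report it, so rounding it also disturbs the odds that her opponents face.

Our first result is that optimal revenue $R^*$ is attained for every compact menu and every distribution of $(s,r)$. Priors and costs may have atoms and may be correlated within a bidder.

Our second and main result is an approximation theorem at the same level of generality. For each $m\ge2$ we specify a finite linear program and convert its solution into a mechanism $M_m$ with
\[
\Rev(M_m)\ \ge\ R^*-\frac{5n^2(b+\bar C)}{m},\qquad \bar C:=\max_\Pi C .
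\]
Incentive and participation constraints hold exactly at every type. The mechanism uses at most $16m^2$ categories if priors and costs are independent, and $O(m^2\log^2m)$ otherwise. Bidders choose their own categories. The conversion sets prices on triples of category, experiment, and signal label so that no triple is overused, which requires one finite-dimensional convex minimization per bidder.

Our third result returns to finitely many priors and Ozbek's assumptions on costs. If the seller may place the cutoffs, $m$ cost intervals lose $o(1/m)$, and they lose $O(m^{-2})$ when the cost density is Lipschitz. An example shows that $m^{-2}$ is the exact order. These cutoffs depend on an optimal mechanism; we do not claim this rate for a prescribed grid.

The price adjustment builds on static reductions from approximate to exact Bayesian incentive compatibility. Matching types to surrogates while preserving the distribution of reports is due to \citet{HKM} and \citet{BH}. \citet{DW}, \citet{RW}, and \citet{COVZ} combine it with a discount on payments, a device also used by \citet{BBHM} and \citet{MP}. These reductions lose the square root of the incentive error, which gives $m^{-1/2}$ when applied directly to a grid of mesh $1/m$. We adapt them to two stages and show that the \emph{average} incentive error can be kept at order $m^{-2}$. This uses a stability property that we derive from the theorem of \citet{Border}, together with a correction delivered through the free experiment.

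Our existence proof treats mechanisms as joint distributions, in the spirit of \citet{MW} and \citet{KRS}, and follows Ozbek in completing the limit at exceptional reports. \citet{Tian} studies existence in a different model of joint mechanism and information design. Losses of order $m^{-2}$ are known for one-dimensional problems \citep{Wilson,BNS}, and \citet{Yin} obtains this order for a grid program in static multi-item auctions with uniform values. The failure of common cost intervals resembles the nonconvergence of piecewise linear convex approximations found by \citet{CL}.

Section~\ref{sec:env} states the model and Section~\ref{sec:tools} develops two tools. Section~\ref{sec:main} contains the three theorems, Section~\ref{sec:ex} gives the lower bounds, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Environment and mechanisms}\label{sec:env}

\subsection{Types, values, and experiments}

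There is one object and there are $n\ge2$ risk-neutral bidders. Types $\theta_i=(s_i,r_i)$ are drawn independently from a Borel probability measure $F$ on $[0,1]^2$ with support $\Theta$. Given the types, values $V_i\in\{a,b\}$ are independent, with $0\le a<b$ and $\Pr(V_i=b)=s_i$.

\citet{Ozbek} assumes in addition that $F=F_s\times F_r$ and that $F_r$ has a continuous, strictly positive density $f_r$ on $[0,1]$. We call these the \emph{baseline assumptions} and impose them only where stated. We write $\mathcal S=\operatorname{supp}F_s$.

Signals lie in a finite set $Y$ with $J\ge2$ elements. An experiment $\pi$ is a pair of distributions $\pi(\cdot\mid a)$ and $\pi(\cdot\mid b)$ on $Y$. The menu $\Pi$ is compact and $C:\Pi\to\mathbb R_+$ is continuous. The menu contains an uninformative experiment $\pi^0$ with $C(\pi^0)=0$. Given values and experiments, signals are independent. Put $\bar C=\max_\Pi C$, $B=b+\bar C$, and
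\[
\mu_s^\pi(y)=(1-s)\pi(y\mid a)+s\pi(y\mid b),\qquad
\nu_s^\pi(y)=a(1-s)\pi(y\mid a)+bs\pi(y\mid b).
\]
Signal $y$ has probability $\mu_s^\pi(y)$ and, when this is positive, induces the posterior value $\nu_s^\pi(y)/\mu_s^\pi(y)$.

\subsection{Admissible mechanisms}

A mechanism $M=(\Lambda,p,P)$ collects reports $\widehat\theta\in\Theta^n$ and draws experiments from a Borel kernel $\Lambda(d\pi\mid\widehat\theta)$ on $\Pi^n$. Each bidder sees her own experiment and signal, learns nothing else, and sends a label $\widehat y_i\in Y$. Borel rules $p_i(\widehat\theta,\pi,\widehat y)\ge0$ and $P_i(\widehat\theta,\pi,\widehat y)\in\mathbb R$, with $\sum_ip_i\le1$, give winning probabilities and payments. Her payoff is $p_iV_i-P_i-r_iC(\pi_i)$.

A deviation is a type report together with a Borel rule for choosing the label. The class $\mathcal M^0$ consists of the mechanisms with three properties, each evaluated against truthful opponents. Payments are absolutely integrable, both ex ante under truthful play and under each deviation of each type. No type in $\Theta$ gains from any deviation (dynamic BIC). Every type in $\Theta$ has a nonnegative expected truthful payoff (interim IR).

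Let $\Rev(M)$ be the expected total payment and $R^*=\sup_{\mathcal M^0}\Rev$. Interim IR gives $R^*\le b$, and the mechanism that does nothing gives $R^*\ge0$.

Our constructions let the seller draw auxiliary variables along with the experiments, before signals are generated. As in \citet{Ozbek}, replacing $(p,P)$ by its conditional expectation given the reports and the experiment profile gives a mechanism of the above form, and every strategy keeps its payoff. We do this without further comment. When bounding deviation payoffs from above, we may let the bidder observe some of the auxiliary variables.

\section{Interim contracts and exact incentives}\label{sec:tools}

\subsection{A normal form}

Fix a bidder's report and her experiment $\pi$. Let $x_y$ and $h_y$ be her conditional winning probability and expected payment if she sends label $y$ against truthful opponents. By independence, they depend on neither her true type nor her signal. We take versions that are jointly Borel in the report and the experiment, and call $z=(\pi,x,h)$ her \emph{terms}. Type $\theta=(s,r)$ using the label rule $\sigma:Y\to Y$ obtains
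\[
u(\theta,z,\sigma)=\sum_y\bigl[\nu_s^\pi(y)x_{\sigma(y)}-\mu_s^\pi(y)h_{\sigma(y)}\bigr]-rC(\pi).
\]
This expression is affine in $\theta$, and we use it on all of $\mathbb R^2$. Write $\ell(\theta,z)=u(\theta,z,\id)$ and $u^*(\theta,z)=\max_\sigma u(\theta,z,\sigma)$.

Terms are \emph{regular} if
\begin{equation}\label{eq:reg}
0\le(bx_y-h_y)-(ax_{y'}-h_{y'})\le b-a\qquad\text{for all }y,y'\in Y.
\end{equation}
In that case $|h_y-h_{y'}|\le b$, and the numbers $vx_y-h_y$, for $v\in\{a,b\}$ and $y\in Y$, lie in an interval of length $b-a$. The slope of $u$ in $s$ is an average of the differences in \eqref{eq:reg}. Hence the gradient of $u(\cdot,z,\sigma)$ belongs to
\[
\mathcal G:=[0,b-a]\times[-\bar C,0].
\]
Let $Z$ be the compact set of regular terms with $\max_y|h_y|\le B$. The following lemma refines Lemma~2 of \citet{Ozbek}, which bounds payments by $5b+2\bar C$.

\begin{lem}\label{lem:normal}
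For each $M\in\mathcal M^0$ there is $M'\in\mathcal M^0$ with the same assignment kernel and $\Rev(M')\ge\Rev(M)$ such that $|P_i|\le B$, the payment $P_i$ depends only on bidder $i$'s own report, experiment, and label, and after every report her terms lie in $Z$ almost surely.
\end{lem}

Call such a mechanism \emph{normal}. The \emph{contract} $\omega_i(\widehat\theta)\in\Delta(Z)$ is the law of bidder $i$'s terms after report $\widehat\theta$. Extend $\ell$ and $u^*$ to contracts by integration, and set
\[
U_i(\theta)=\max\Bigl\{0,\ \sup_{\widehat\theta\in\Theta}u^*(\theta,\omega_i(\widehat\theta))\Bigr\},\qquad\theta\in\mathbb R^2.
\]
Dynamic BIC and interim IR say that $\ell(\theta,\omega_i(\theta))=U_i(\theta)$ on $\Theta$. The function $U_i$ belongs to the class $\mathcal U$ of convex functions on $\mathbb R^2$ whose subgradients all lie in $\mathcal G$. For $\theta\in\Theta$, the gradient $g_i(\theta)$ of the affine function $\ell(\cdot,\omega_i(\theta))$ is a subgradient of $U_i$ at $\theta$.

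\subsection{Category tables and self-selection}\label{sec:tables}

Partition $[0,1]^2$ into finitely many rectangles, possibly degenerate. Let $K$ index the cells of positive probability, which we call \emph{categories}. Category $k$ has probability $w_k$ and mean type $\bar\theta_k=(\bar s_k,\bar r_k)$, which lies in the cell. Write $k(\theta)$ for the category of $\theta$, and put $\bar\theta=\bar\theta_{k(\theta)}$ and $\bar F=\sum_kw_k\delta_{\bar\theta_k}$. Fix a finite menu $\Pi'\subseteq\Pi$ containing $\pi^0$.

A \emph{table} specifies, for each $\bk\in K^n$, a lottery $\gamma_{\bk,\pi}$ over $\pi\in(\Pi')^n$, together with feasible allocations and real payments for each label profile. It need not be incentive compatible. Following \citet{Ozbek}, use the weighted variables $\xi=\gamma p$ and $\zeta=\gamma P$.

Suppose opponents report their own categories and signals. Since $\mu_s^\pi$ is affine in $s$, an opponent in category $k$ with experiment $\pi$ sends a label with law $\mu_{\bar s_k}^\pi$. So type $\theta$, reporting $k_i$ and using $\sigma:\Pi'\times Y\to Y$, obtains
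\[
\Phi_i(\theta;k_i,\sigma)=\sum_{\bk_{-i},\pi,y}\ \prod_{j\ne i}w_{k_j}\mu_{\bar s_{k_j}}^{\pi_j}(y_j)
\Bigl[\nu_s^{\pi_i}(y_i)\xi_{i,\bk,\pi,y^\sigma}-\mu_s^{\pi_i}(y_i)\bigl(\zeta_{i,\bk,\pi,y^\sigma}+rC(\pi_i)\gamma_{\bk,\pi}\bigr)\Bigr],
\]
where $y^\sigma=(\sigma(\pi_i,y_i),y_{-i})$. The revenue of the table is
\begin{equation}\label{eq:obj}
\sum_{\bk,\pi,y}\ \prod_jw_{k_j}\mu_{\bar s_{k_j}}^{\pi_j}(y_j)\ \sum_i\zeta_{i,\bk,\pi,y}.
\end{equation}
Both formulas are the same under $F$ and under $\bar F$.

Let $\gamma_i(\pi\mid k)$ be the probability that bidder $i$ receives $\pi\in\Pi'$ after reporting $k$. The \emph{supply} of her history $(k,\pi,y)$ is
\[
S_{k,\pi,y}=w_k\,\gamma_i(\pi\mid k)\,\mu_{\bar s_k}^\pi(y).
\]
A \emph{plan} $c$ is either to stay out, with payoff $u_c=0$, or a pair $(k,\sigma)$, with payoff $u_c=\Phi_i(\cdot\,;k,\sigma)$. In the second case we require $S_{k,\pi,\sigma(\pi,y)}>0$ for all $y$ whenever $\gamma_i(\pi\mid k)>0$. Let $\widehat U_i=\max_cu_c$. The \emph{regret} of the table under $F$ is
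\[
\sum_iE\bigl[\widehat U_i(\theta)-\Phi_i(\theta;k(\theta),\id)\bigr].
\]

\begin{lem}\label{lem:repair}
Suppose a table has revenue at least $R$, where $R\le b$, and regret at most $\mathcal E>0$. Then some mechanism in $\mathcal M^0$ that uses only $\Pi'$ earns at least $R-2\sqrt{b\mathcal E}$.
\end{lem}

The mechanism keeps the table's assignment and allocation rules. It discounts the table's payments and adds a nonnegative price for each history. Each type then follows a best plan, with ties broken by lottery, and a bidder who stays out is replaced by a simulated stand-in. The prices minimize the convex function \eqref{eq:dual}. We say that this mechanism has $|K|$ \emph{self-selected categories}.

\section{Attainment and constructive approximation}\label{sec:main}

\subsection{Attainment for compact experiment menus}

With an infinite menu, a maximizing sequence may use experiments that differ at every step and merge in the limit. We handle this by tracking the joint law of types, terms, and allocation rules. A bidder's best payoff is a continuous function of her terms, so incentive constraints survive the limit.

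\begin{thm}\label{thm:exist}
In the environment of Section~\ref{sec:env}, for every type distribution $F$ and every compact menu $\Pi$, there is $M^*\in\mathcal M^0$ with $|P_i|\le B$ and $\Rev(M^*)=R^*$.
\end{thm}

\subsection{Approximation with arbitrary type distributions}

Given a partition and a finite menu $\Pi'$, consider the linear program that maximizes \eqref{eq:obj} subject to
\begin{gather*}
\gamma,\xi\ge0,\qquad\sum_\pi\gamma_{\bk,\pi}=1,\qquad\sum_i\xi_{i,\bk,\pi,y}\le\gamma_{\bk,\pi},\qquad|\zeta_{i,\bk,\pi,y}|\le B\gamma_{\bk,\pi},\\
\Phi_i(\bar\theta_k;k,\id)\ge0,\qquad\Phi_i(\bar\theta_k;k,\id)\ge\Phi_i(\bar\theta_k;k',\sigma)\qquad\text{for all }i,k,k',\sigma.
\end{gather*}
Denote its value by $R^{\mathrm{LP}}$. By Lemma~\ref{lem:normal}, this is optimal revenue for the distribution $\bar F$ and the menu $\Pi'$.

\begin{thm}\label{thm:LP}
In the environment of Section~\ref{sec:env}, let $F$ be any type distribution, $\Pi$ any compact menu, and $m\ge2$ an integer. One can construct a partition and a menu $\Pi'$ from $F$, $\Pi$, and $C$ such that:
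\begin{enumerate}
\item[(i)] $|R^{\mathrm{LP}}-R^*|\le5n^2B/m$;
\item[(ii)] Lemma~\ref{lem:repair} converts any optimal solution into a mechanism $M_m$ with $|K|$ self-selected categories that satisfies exact dynamic BIC and interim IR at every type and has
\[
\Rev(M_m)\ge R^*-5n^2B/m;
\]
\item[(iii)] $|K|\le16m^2$ if $F$ is a product measure, and $|K|\le49m^2\lceil\log_2m\rceil^2$ in general. In both cases $|\Pi'|\le1+(Jm^2)^{2J-1}$.
\end{enumerate}
\end{thm}

The theorem follows from an estimate for arbitrary discretizations, stated in terms of three numbers. Let $d\ge0$ satisfy $|s-\bar s|\le d$ almost surely. Let $\varepsilon\ge0$ be such that each $\pi\in\Pi$ has some $\pi'\in\Pi'$ with
\begin{equation}\label{eq:net}
\max_{v\in\{a,b\}}\|\pi(\cdot\mid v)-\pi'(\cdot\mid v)\|_{\mathrm{TV}}\le\varepsilon,\qquad|C(\pi)-C(\pi')|\le\bar C\varepsilon,
\end{equation}
where $\|\cdot\|_{\mathrm{TV}}$ is half the $L^1$ norm. Finally, let $\chi>0$ satisfy
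\begin{equation}\label{eq:chi}
E\bigl[g(\theta)\cdot(\theta-\bar\theta)\bigr]\le\chi
\end{equation}
for every $U\in\mathcal U$ and every Borel selection $g(\theta)\in\partial U(\theta)$ on $\Theta$.

\begin{prop}\label{prop:est}
(i) Lemma~\ref{lem:repair} converts every feasible point of the program with objective value $R$ into a mechanism in $\mathcal M^0$ with revenue at least $R-2\sqrt{nb\chi}$.

(ii) $R^{\mathrm{LP}}\ge R^*-2\sqrt{nb(\chi+2B\varepsilon)}-n(n+2)b(d+\varepsilon)$.
\end{prop}

The linear rate arises because $\chi$ is of second order. A convex function with bounded slopes cannot bend much in many cells, so $\chi=B/m^2$ is attainable with the category counts of Theorem~\ref{thm:LP}.

Part (ii) takes more care. Moving priors to cell means changes signal frequencies, and the optimal interim winning probabilities may become infeasible. Shrinking them slightly restores feasibility, but it makes learning relatively more expensive, which can create regret of first order. We return the lost payoff through a small lottery conducted without any learning. Each truthful payoff function is then rescaled by one common factor, and regret remains of second order.

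Proposition~\ref{prop:est} also sharpens Ozbek's theorem in its own setting. Take the baseline assumptions, finite $\mathcal S$ and $\Pi$, $\bar C>0$, and any cost partition of mesh $\delta$. Giving each prior its own cells yields $d=\varepsilon=0$. By \eqref{eq:product} below, the revenue loss is then at most $2\delta\sqrt{nb\bar C\max f_r}$, whatever the number and spacing of the priors.

\subsection{Optimized cost intervals with finitely many priors}

Impose the baseline assumptions. An \emph{$m$-interval mechanism} is a member of $\mathcal M^0$ that depends on cost reports only through one partition $[0,t_1],(t_1,t_2],\dots$ of $[0,1]$ into at most $m$ nondegenerate intervals. It may use prior reports freely. Let $R_m^{\mathrm{int}}$ be the supremum of revenue over such mechanisms and partitions. When $\mathcal S$ and $\Pi$ are finite, this is the supremum over cutoffs of the value of Ozbek's program. Put
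\[
\osc(t)=\max\{|f_r(r)-f_r(r')|:|r-r'|\le t\}.
\]

\begin{thm}\label{thm:quad}
Under the baseline assumptions, let $\mathcal S$ be finite and $\Pi$ compact. There is a constant $A$, depending on the primitives but not on $m$, such that
\[
0\le R^*-R_m^{\mathrm{int}}\le A\Bigl(\frac1{m^2}+\frac{\osc(1/m)}m\Bigr).
\]
In particular, the loss is $o(1/m)$, and it is $O(m^{-2})$ if $f_r$ is Lipschitz.
\end{thm}

The proof uses Ozbek's steps of pooling, adjusting payments, and mixing with a strictly truthful benchmark. The gain comes from placing the cutoffs so that expected learning costs vary little within each interval, which makes the first-order errors cancel.

\section{Economic implications: a two-bidder illustration}\label{sec:ex}

Let $n=2$, $a=0$, and $b=1$, with costs uniform on $[0,1]$ and independent of priors. The menu consists of $\pi^0$ and a fully revealing binary experiment with base cost $C_1=1/16$.

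\begin{prop}\label{prop:ex}
(i) If the priors $0$ and $1/2$ are equally likely, then $R^*-R_m^{\mathrm{int}}\ge1/(192m^2)$ for all $m$.

(ii) There is a prior distribution with support $[0,1/2]$, and a positive density there, for which $R^*-R_m^{\mathrm{int}}\ge1/500$ for all $m$.
\end{prop}

In part (i), a seller facing two optimistic bidders wants to inform only the one who learns more cheaply. Intervals prevent this when both costs fall in the same interval. Together with Theorem~\ref{thm:quad}, this makes the loss exactly of order $m^{-2}$.

Part (ii) adds a small mass of intermediate priors. Their incentive constraints link pessimists to optimists, so an interval mechanism that informs optimists must incur the same expected learning cost on pessimists. Self-selected categories avoid this waste because the cost cutoff can vary with the prior.

The order $1/m$ in Theorem~\ref{thm:LP}(i) is also exact for our programs. Remove the informative experiment and let $F$ be uniform, so that $R^*=5/12$ \citep{Myerson}. The program is then an ordinary auction with equally likely values $\bar s=(j-\frac12)/m$ and virtual values $2\bar s-1+\frac1{2m}$. For even $m$, its value is the expected largest positive virtual value, $\frac5{12}+\frac3{8m}-\frac1{6m^2}$.

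\section{Conclusion}\label{sec:concl}

In auctions with binary values and finitely many signal labels, neither attainment nor exactly incentive-compatible approximation requires finitely many priors or experiments. Once bidders choose their own categories at suitable prices, a linear rate holds uniformly over type distributions. With finitely many priors and independent costs that have a positive Lipschitz density, well-placed cost intervals achieve the quadratic rate, which is best possible for interval mechanisms.

Our programs grow exponentially with the number of bidders, and we make no claim about running time. We also leave open whether smooth prior densities permit a quadratic rate with $O(m^2)$ categories.

\appendix
\section{Proofs}

\subsection{The normal form}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Read any label that has probability zero under the reported prior and the assigned experiment as the first label that has positive probability. Truthful play is unaffected, and each deviation in the new mechanism copies one in the old. Integrability for constant label rules shows that, after each report, $h_y$ is finite almost surely and integrable over the assigned experiment.

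By dynamic BIC, after each report and for almost every experiment, each label $y$ maximizes $t_yx_{y'}-h_{y'}$ over $y'$ for some $t_y\in[a,b]$. Here $t_y$ is the reported type's posterior value after $y$, or after the label that replaces $y$. Hence, for all $y,y'$,
\begin{equation}\label{eq:regproof}
\begin{aligned}
bx_y-h_y&\ge t_yx_y-h_y\ge t_yx_{y'}-h_{y'}\ge ax_{y'}-h_{y'},\\
bx_y-h_y&\le(b-t_{y'})+t_{y'}x_{y'}-h_{y'}\le(b-a)+ax_{y'}-h_{y'}.
\end{aligned}
\end{equation}
This proves \eqref{eq:reg}.

Let $\underline v=\min_y(ax_y-h_y)$, let $E\underline v$ be its mean given the bidder's report, and let $U_{\min}\ge0$ be the infimum of her truthful payoff over $\Theta$. Charge
\[
h'_y=h_y+\underline v-E\underline v+U_{\min}.
\]
The law of her experiment depends only on her report. So every strategy of every type loses exactly $U_{\min}$. Incentives, participation, and regularity are preserved, and revenue weakly rises.

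Now $v_0:=\min_y(ax_y-h'_y)$ depends only on the report, and all the numbers $vx_y-h'_y$ lie in $[v_0,v_0+b-a]$. Interim IR gives $v_0\ge-(b-a)$. Any type can secure $v_0-\bar C$ with this report, and truthful payoffs have infimum zero, so $v_0\le\bar C$. Therefore
\[
-B\le bx_y-v_0-(b-a)\le h'_y\le ax_y-v_0\le b.
\]
Set the payment to zero on the Borel set where the terms are undefined or irregular; this set is null after every report. Changing one bidder's payments does not affect the others, so we may do this for all bidders.
\end{proof}

\subsection{Self-selected categories}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Put $\eta=\sqrt{\mathcal E/b}$. If $\eta\ge1$, the claimed bound is negative and the mechanism that does nothing suffices. Assume $\eta<1$.

\emph{Step 1: prices.} Fix bidder $i$ and let $\mathcal H$ be her set of histories with positive supply. For a plan $c$, let $H_c(\theta)$ be the expected table payment. Let $D_c(\theta)\in\mathbb R_+^{\mathcal H}$ list the probabilities with which the plan ends at each history. For $c=(k,\sigma)$, its $(k,\pi,y)$ coordinate is
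\[
\gamma_i(\pi\mid k)\sum_{y':\,\sigma(\pi,y')=y}\mu_s^\pi(y'),
\]
and the coordinates of other categories vanish. Staying out has $H_c=0$ and $D_c=0$. Define
\begin{equation}\label{eq:dual}
\Psi(\lambda)=E\max_c\bigl[u_c(\theta)+\eta H_c(\theta)-\lambda\cdot D_c(\theta)\bigr]+\lambda\cdot S.
\end{equation}
This function is finite and convex. Since $\Psi(\lambda)\ge\lambda\cdot S$ and $S$ is strictly positive on $\mathcal H$, it has a minimizer $\lambda$ on $\mathbb R_+^{\mathcal H}$.

Let $\mathcal D$ be the set of vectors $E\sum_c\phi(c\mid\theta)D_c(\theta)$, where $\phi$ ranges over Borel lotteries supported on the maximizers in \eqref{eq:dual}. It is convex and compact, being a continuous linear image of a convex weak-$*$ compact subset of $L^\infty$. By dominated convergence, the derivative of $\Psi$ at $\lambda$ in direction $v$ is $\max_{D\in\mathcal D}v\cdot(S-D)$. Thus $\partial\Psi(\lambda)=S-\mathcal D$. Optimality of $\lambda$ yields a lottery $\phi$ whose demand $D$ satisfies
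\begin{equation}\label{eq:clear}
D\le S,\qquad\lambda\cdot D=\lambda\cdot S.
\end{equation}
We take $\phi(\cdot\mid\theta)$ to be supported on maximizers at every $\theta$, changing it on a null set if needed.

\emph{Step 2: the mechanism.} Let $w'_k$ be the probability that a plan with category $k$ is drawn. For each $\pi$,
\[
\sum_y(S-D)_{k,\pi,y}=(w_k-w'_k)\gamma_i(\pi\mid k).
\]
Hence $w'_k\le w_k$, and $\sum_k(w_k-w'_k)$ is the probability of staying out.

After the reports, the seller draws each bidder's plan independently from her lottery $\phi$. A bidder who stays out receives $\pi^0$, wins nothing, and pays nothing. Her stand-in enters the table with category $k$ with probability proportional to $w_k-w'_k$. When the table assigns it $\pi$, the stand-in sends $y$ with probability proportional to $(S-D)_{k,\pi,y}$. If staying out has probability zero, choose the stand-in arbitrarily. The seller keeps the object when a stand-in wins.

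A bidder with plan $(k,\sigma)$ enters with category $k$, and her label is transformed by $\sigma$. She receives the table's experiment and allocation. She pays $1-\eta$ times the table payment, plus the $\lambda$-price of her history.

\emph{Step 3: incentives.} A truthful opponent $j$, or her stand-in, enters category $k$ with probability $w_k$. Experiments depend only on the categories. Conditional on the category and experiment profiles, opponents' labels are therefore independent, and $j$'s label is $y$ with probability
\[
\frac{D_{k,\pi_j,y}+(S-D)_{k,\pi_j,y}}{w_k\gamma_j(\pi_j\mid k)}=\mu_{\bar s_k}^{\pi_j}(y),
\]
where $D$ and $S$ are $j$'s vectors. So each bidder faces the distribution used to define $\Phi_i$, and plan $c$ pays her $u_c+\eta H_c-\lambda\cdot D_c$. Any deviation produces a lottery over plans, while truthful play produces a lottery over best plans. Staying out is a plan. Dynamic BIC and interim IR thus hold at every type. Payments are bounded, so the mechanism belongs to $\mathcal M^0$.

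\emph{Step 4: revenue.} Let $c^0(\theta)$ report the true category and signal, redirecting labels of zero supply to labels of positive supply. Redirection has probability zero, and $ED_{c^0}=S$. Compare $\phi$ with $c^0$ and use \eqref{eq:clear} to cancel the prices:
\[
E_\phi[u_c+\eta H_c]\ge E[u_{c^0}+\eta H_{c^0}].
\]
Since $u_c\le\widehat U_i$, summing over bidders shows that expected table payments under $\phi$ are at least $R-\mathcal E/\eta$. Prices are nonnegative, so revenue is at least
\[
(1-\eta)(R-\mathcal E/\eta)\ge R-\eta b-\mathcal E/\eta=R-2\sqrt{b\mathcal E}.\qedhere
\]
\end{proof}

\subsection{Attainment with compact experiment menus}

We use the standard fact that a compact subset of a product of two compact metric spaces admits a Borel selection over its projection.

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\emph{Step 1: a limiting distribution.} Let $O$ be the compact metric space of outcomes $o=(z_1,\dots,z_n,p)$, where $z_i=(\pi_i,x_i,h_i)\in Z$ and $p$ is a feasible allocation rule on $Y^n$. The functions
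\[
X_{i,y}(\theta,o)=\sum_{y_{-i}}p_i(y,y_{-i})\prod_{j\ne i}\mu_{s_j}^{\pi_j}(y_j)
\]
are continuous on $\Theta^n\times O$.

Take normal mechanisms $M^t$ with $\Rev(M^t)\to R^*$. Let $Q^t$ be the truthful law of $(\theta,o)$ under $M^t$, where $z_i$ is bidder $i$'s terms and $p$ is the allocation rule at the realized reports and experiments. The functions $U_i^t$ are nonnegative, uniformly bounded on $\Theta$, and equi-Lipschitz. Along a subsequence, $Q^t\to Q$ weakly and $U_i^t\to U_i\ge0$ uniformly on $\Theta$. The type marginal of $Q$ is $F^n$.

For every $i$, $y$, and $\theta'\in\Theta$, every continuous $\varphi\ge0$ on $\Theta$, and every continuous $\varphi'$ on $Z$,
\begin{align*}
\int\varphi(\theta_i)\varphi'(z_i)\bigl[X_{i,y}-x_{i,y}\bigr]\,dQ&=0,\\
\int\varphi(\theta_i)\bigl[\ell(\theta_i,z_i)-U_i(\theta_i)\bigr]\,dQ&=0,\\
\int\varphi(\theta_i)\bigl[u^*(\theta',z_i)-U_i(\theta')\bigr]\,dQ&\le0.
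\end{align*}
Indeed, these relations hold for $(Q^t,U_i^t)$, the first by the definition of terms and the others by BIC and IR. They pass to the limit because the integrands are continuous and converge uniformly. For the same reason,
\begin{equation}\label{eq:limrev}
\int\sum_{i,y}\mu_{s_i}^{\pi_i}(y)h_{i,y}\,dQ=R^*.
\end{equation}

\emph{Step 2: ordinary and exceptional reports.} Disintegrate $Q=F^n(d\theta)\,Q_\theta(do)$. Let $Q_{i,\theta_i}=F^{n-1}(d\theta_{-i})\,Q_\theta(do)$, and let $\omega_i(\theta_i)$ be the law of $z_i$ under $Q_{i,\theta_i}$. The set
\[
\mathcal C_i=\bigl\{(\vartheta,\omega)\in\Theta\times\Delta(Z):\ \ell(\vartheta,\omega)=U_i(\vartheta),\ \ u^*(\theta',\omega)\le U_i(\theta')\text{ for all }\theta'\in\Theta\bigr\}
\]
is compact. Apply Step~1 to countable dense families of $\varphi'$ and $\theta'$. This gives a Borel set $\Theta_i\subseteq\Theta$ of full measure such that, for $\theta_i\in\Theta_i$,
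\begin{equation}\label{eq:ordinary}
(\theta_i,\omega_i(\theta_i))\in\mathcal C_i,\qquad E_{Q_{i,\theta_i}}[X_{i,y}\mid z_i]=x_{i,y}\quad\text{almost surely, for all }y.
\end{equation}
The projection of $\mathcal C_i$ on $\Theta$ is closed and has full measure, so it equals $\Theta=\operatorname{supp}F$. Redefine $\omega_i$ outside $\Theta_i$ by a Borel selection from $\mathcal C_i$.

\emph{Step 3: the mechanism.} If every report $\widehat\theta_i$ lies in $\Theta_i$, draw $o\sim Q_{\widehat\theta}$. Assign the experiments in $o$, allocate by $p$, and charge $h_{i,\widehat y_i}$.

Otherwise let $i$ be the first bidder with $\widehat\theta_i\notin\Theta_i$, and draw $(\pi,x,h)\sim\omega_i(\widehat\theta_i)$. She receives $\pi$, wins with probability $x_{\widehat y_i}$, and pays $h_{\widehat y_i}$. The others receive $\pi^0$, win nothing, and pay nothing.

Truthful opponents report in their sets $\Theta_j$ almost surely. So after any report $\widehat\theta_i$, the variable $z_i$ has law $\omega_i(\widehat\theta_i)$. By \eqref{eq:ordinary} or by construction, it gives bidder $i$'s conditional winning probabilities and payments. Even if she observes $z_i$, type $\theta'$ therefore obtains at most $u^*(\theta',\omega_i(\widehat\theta_i))\le U_i(\theta')$. Truthful play gives her exactly $U_i(\theta')\ge0$. The mechanism lies in $\mathcal M^0$, its payments are bounded by $B$, and it earns $R^*$ by \eqref{eq:limrev}.
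\end{proof}

\subsection{Finite-LP approximation}

\paragraph{Stability of interim winning probabilities.}
We use the following theorem of \citet{Border}. Let labels be independent, with full-support laws $\mu_i'$ on finite sets. Nonnegative functions $x_i$ are the interim winning probabilities of a feasible single-object allocation rule if and only if, for all sets of labels $A_1,\dots,A_n$,
\[
\sum_i\sum_{y\in A_i}\mu_i'(y)x_i(y)\le1-\prod_i\bigl(1-\mu_i'(A_i)\bigr).
\]

\begin{lem}\label{lem:border}
Let a feasible rule $p$ on $Y^n$ have interim winning probabilities $x_i(y)$ under independent label laws $\mu_i$. Suppose $\sum_i\|\mu_i-\mu_i'\|_{\mathrm{TV}}\le\kappa$. Then some feasible rule $p'$ has interim winning probabilities $x_i(y)/(1+\kappa)$ under the laws $\mu'_i$, for all $i$ and all $y\in Y$. For fixed $\kappa$, it can be chosen as a Borel function of $(p,\mu,\mu')$.
\end{lem}

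\begin{proof}
Fix sets $A_i$. Put $\tilde\mu_i(y)=\min\{\mu_i(y),\mu'_i(y)\}$, $v_i=\mu_i'(A_i)$, $e_i=v_i-\tilde\mu_i(A_i)$, and $e=\sum_ie_i\le\kappa$. Under the original laws, mark bidder $i$ with probability $\tilde\mu_i(y)/\mu_i(y)$ when her label is $y\in A_i$, independently across bidders. A marked bidder can win only if someone is marked. Hence
\[
\sum_i\sum_{y\in A_i}\tilde\mu_i(y)x_i(y)\le1-\prod_i(1-v_i+e_i)\le1-(1+e)\prod_i(1-v_i),
\]
where the second inequality uses $1-v_i+e_i\ge(1-v_i)(1+e_i)$. Replacing $\tilde\mu_i$ by $\mu'_i$ adds at most $e$ to the left side. Thus
\[
\sum_i\sum_{y\in A_i}\mu'_i(y)x_i(y)\le(1+\kappa)\Bigl[1-\prod_i(1-v_i)\Bigr],
\]
and Border's theorem gives $p'$ on the product of the supports of the $\mu'_i$.

If exactly one bidder sends a label $y$ outside her support, let her win with probability $x_i(y)/(1+\kappa)$ and give the others nothing. If several do, withhold the object. Finally, the admissible tuples $(p,\mu,\mu',p')$ form a compact set, so a Borel selection exists.
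\end{proof}

\paragraph{Comparing the program with the auction.}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
(i) A feasible point is a table, and $R\le b$ by its participation constraints. Whenever $\gamma_i(\pi\mid k)>0$, each label of positive supply is optimal at the posterior it induces for type $\bar\theta_k$. By \eqref{eq:regproof}, condition \eqref{eq:reg} holds among these labels. Plans use no other labels, so $\widehat U_i\in\mathcal U$.

The constraints and the affinity of $\Phi_i$ in $\theta$ give
\[
\widehat U_i(\bar\theta_k)\le\Phi_i(\bar\theta_k;k,\id)=E[\Phi_i(\theta;k,\id)\mid k(\theta)=k].
\]
With $g$ a Borel subgradient selection of $\widehat U_i$, bidder $i$'s regret is therefore at most
\[
E[\widehat U_i(\theta)-\widehat U_i(\bar\theta)]\le E[g(\theta)\cdot(\theta-\bar\theta)]\le\chi.
\]
Apply Lemma~\ref{lem:repair} with $\mathcal E=n\chi$.

\medskip
(ii) By Theorem~\ref{thm:exist} and Lemma~\ref{lem:normal}, there is a normal optimal mechanism $M$. Let $\omega_i$, $U_i$, and $g_i$ be as in Section~\ref{sec:tools}. Fix a Borel rounding $\pi\mapsto\pi'$ satisfying \eqref{eq:net}, and put
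\[
\kappa=n(d+\varepsilon),\qquad\alpha=\frac1{1+\kappa},\qquad\beta=\frac1{1+n(1-\alpha)}.
\]
Then $\alpha\kappa=1-\alpha$ and $1-\beta=n\beta(1-\alpha)$.

\emph{Step 1: a table.} After category reports $\bk$, draw independent fictitious types $\tau_i\sim F(\cdot\mid k_i)$, with priors $s(\tau_i)$. Independently select one of two branches.

The \emph{learning branch} has probability $\beta$. Draw $\pi\sim\Lambda(\cdot\mid\tau)$ and assign the rounded experiments $\pi'_i$. Apply Lemma~\ref{lem:border} to the rule $p(\tau,\pi,\cdot)$ with
\[
\mu_i=\mu_{s(\tau_i)}^{\pi_i},\qquad\mu'_i=\mu_{\bar s_{k_i}}^{\pi'_i}.
\]
These laws are within $d+\varepsilon$ of each other. Allocate by the resulting rule, and charge $\alpha$ times the payment in $M$ at $(\tau_i,\pi_i,\widehat y_i)$. Truthful opponents' fictitious types have law $F^{n-1}$. Hence, conditional on $(\tau_i,\pi_i)$, bidder $i$ faces the terms $(\pi'_i,\alpha x,\alpha h)$, where $z=(\pi_i,x,h)$ are her terms in $M$.

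The \emph{free branch} has probability $1-\beta$. Let $W_i(s)=\ell((s,0),\omega_i(\tau_i))$. This is affine in $s$, with slope $W_i'\in[0,b-a]$. Assign $\pi^0$ to everyone, and ignore labels. Bidder $i$ wins with probability $W_i'/(n(b-a))\le1/n$ and pays
\[
\frac1n\Bigl[\frac{aW_i'}{b-a}-W_i(0)\Bigr].
\]
This is feasible, and it gives a bidder with prior $s$ the payoff $W_i(s)/n$.

Averaging out the auxiliary variables produces a table.

\emph{Step 2: its regret under $\bar F$.} By regularity and \eqref{eq:net}, replacing $\pi'_i$ by $\pi_i$ changes the payoff from any label rule by at most $B\varepsilon$. Fix $\tau_i$, and let type $\theta$ use label rules $\sigma_z$ in the learning branch. Since $(1-\beta)/n=\beta(1-\alpha)$, her payoff over both branches is within $B\varepsilon$ of
\[
\beta\int\bigl[\alpha\,u(\theta,z,\sigma_z)+(1-\alpha)\,\ell(\theta,z)\bigr]\,\omega_i(\tau_i)(dz).
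\]
This expression is at most $\beta U_i(\theta)$, and it equals $\beta\ell(\theta,\omega_i(\tau_i))$ under truthful labels. Staying out also pays at most $\beta U_i(\theta)$. With $\tau\sim F$, bidder $i$'s regret under $\bar F$ is thus at most
\begin{align*}
\beta E\bigl[U_i(\bar\tau)-\ell(\bar\tau,\omega_i(\tau))\bigr]+2B\varepsilon
&=\beta E\bigl[U_i(\bar\tau)-U_i(\tau)+g_i(\tau)\cdot(\tau-\bar\tau)\bigr]+2B\varepsilon\\
&\le\chi+2B\varepsilon.
\end{align*}
The last step uses Jensen's inequality and \eqref{eq:chi}.

\emph{Step 3: its revenue.} Payments in $M$ vary by at most $b$ across a bidder's labels. The learning branch therefore earns at least $\alpha(R^*-\kappa b)=\alpha R^*-(1-\alpha)b$.

In the free branch, $W_i(0)\le W_i(s(\tau_i))$. The sum $\sum_iEW_i(s(\tau_i))$ is the value allocated by $M$ minus its revenue, so it is at most $b-R^*$. This branch thus earns at least $-(b-R^*)/n$. The table earns at least
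\[
\beta\bigl[R^*-2(1-\alpha)b\bigr]\ge R^*-(n+2)(1-\alpha)b\ge R^*-(n+2)\kappa b.
\]

\emph{Step 4: a feasible point.} Apply Lemma~\ref{lem:repair} with $\bar F$ in place of $F$ and $\mathcal E=n(\chi+2B\varepsilon)$. The result is an admissible mechanism for $(\bar F,\Pi')$ with the revenue claimed in (ii). Lemma~\ref{lem:normal} turns it into a feasible point of the program without loss.
\end{proof}

\paragraph{Choosing the partition.}
We use Gr\"uss's inequality: the covariance of two bounded random variables is at most one quarter of the product of the lengths of their ranges.

\begin{lem}\label{lem:part}
For $m\ge2$ there is a partition for which $d=1/m$ and $\chi=B/m^2$ are valid, and which has the number of categories stated in Theorem~\ref{thm:LP}(iii).
\end{lem}

\begin{proof}
Fix $U\in\mathcal U$ and a subgradient selection $g=(g^1,g^2)$.

\emph{Product distributions.} Consider any product partition, with prior intervals $I'$ and cost intervals $I$. For fixed $r$, the function $g^1(\cdot,r)$ is nondecreasing, so its oscillations on the intervals $I'$ sum to at most $b-a$. Apply Gr\"uss's inequality on each $I'$, integrate over $r$, and treat $g^2$ in the same way. This gives
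\begin{equation}\label{eq:product}
E[g(\theta)\cdot(\theta-\bar\theta)]\le\tfrac14(b-a)\max_{I'}F_s(I')|I'|+\tfrac14\bar C\max_IF_r(I)|I|.
\end{equation}
On each axis, mark the points $0,1/m,\dots,1$ and the quantiles of orders $1/m,\dots,(m-1)/m$. Use as intervals the marked points and the open gaps between them. There are fewer than $4m$ intervals. Each point has length zero, and each gap has length and probability at most $1/m$. The right side of \eqref{eq:product} is then at most $B/(4m^2)$.

\emph{General distributions.} Put $L=\lceil\log_2m\rceil$ and start from the grid of squares of side $1/m$. In each of $L$ rounds, quarter every square whose probability exceeds $1/(16Lm^2)$. Each round adds at most $48Lm^2$ cells, so there are at most $49L^2m^2$ in all.

Cells created in the last round have side at most $m^{-2}$. By Gr\"uss's inequality, together they contribute at most $B/(4m^2)$ to the left side of \eqref{eq:chi}. Every other cell has probability at most $1/(16Lm^2)$ and one of $L$ side lengths.

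For a grid square of side $t$ and center $\theta^\circ$, let
\[
\Gamma(\theta^\circ)=\sum_{j=1,2}\bigl[U(\theta^\circ+2t\mathbf e_j)+U(\theta^\circ-2t\mathbf e_j)-2U(\theta^\circ)\bigr]\ge0,
\]
where $\mathbf e_1,\mathbf e_2$ are the unit vectors. Subtract from $U$ a supporting plane at $\theta^\circ$ to obtain $\tilde U\ge0$, with subgradients $\tilde g$. The values of $\tilde U$ at the four points $\theta^\circ\pm2t\mathbf e_j$ sum to $\Gamma(\theta^\circ)$, so $\tilde U\le\Gamma(\theta^\circ)$ on their convex hull. If $\theta$ and $\bar\theta$ lie in the square, this hull contains $\theta+(\theta-\bar\theta)/2$. Hence $\tilde g(\theta)\cdot(\theta-\bar\theta)\le2\Gamma(\theta^\circ)$. Since $g-\tilde g$ is constant, the conditional mean of $g(\theta)\cdot(\theta-\bar\theta)$ on such a cell is at most $2\Gamma(\theta^\circ)$.

Now sum $\Gamma$ over the full grid of side $t$. Along each of the $1/t$ rows, the terms with $j=1$ telescope to at most $4t(b-a)$. Along each column, the terms with $j=2$ telescope to at most $4t\bar C$. The sum is therefore at most $4B$, and each side length contributes at most $8B/(16Lm^2)$. The total is at most $B/(2m^2)+B/(4m^2)\le B/m^2$.
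\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LP}]
Take the partition of Lemma~\ref{lem:part}. Describe an experiment by the first $J-1$ probabilities in each state and by its cost. Divide the range of each probability into $Jm^2$ equal parts, and $[0,\bar C]$ into $m^2$ equal parts. Choose one experiment from each nonempty box and add $\pi^0$. This gives \eqref{eq:net} with $\varepsilon=m^{-2}$ and proves (iii).

The two error terms of Proposition~\ref{prop:est} sum to at most
\[
\frac Bm\Bigl[(2+2\sqrt3)\sqrt n+\tfrac32n(n+2)\Bigr]\le\frac{5n^2B}m,
\]
because $m\ge2$ and $n\ge2$. Chaining its two parts proves (ii). Part (i) of the proposition also gives $R^*\ge R^{\mathrm{LP}}-2\sqrt{nb\chi}$, which together with its part (ii) proves (i).
\end{proof}

\subsection{Optimized cost intervals}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Take a normal optimal mechanism, and let $q_i(s,r)\in[0,\bar C]$ be the expectation of $C(\pi_i)$ after report $(s,r)$. Since $-q_i(s,r)$ is a subgradient of $U_i(s,\cdot)$, the function $q_i(s,\cdot)$ is nonincreasing and
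\[
U_i(s,r)=U_i(s,1)+\int_r^1q_i(s,t)\,dt.
\]

\emph{Cutoffs.} Put $A_0=1+n|\mathcal S|\bar C$ and $\delta=A_0/m$. The function $r+\sum_{i,s}(\bar C-q_i(s,r))$ is increasing, with values in $[0,A_0]$. Cut $[0,1]$ where it crosses the levels $\delta,\dots,(m-1)\delta$. This gives at most $m$ intervals $I_k$, each of length at most $\delta$. Every $q_i(s,\cdot)$ varies by at most $\delta$ on the interior of each interval.

\emph{Pooling.} Replace a cost report in $I_k$ by an independent draw $t\sim F_r(\cdot\mid I_k)$. Opponents' reports and signals keep their joint law. Fix $i$ and $s$ and suppress them. After a true prior report, truthful labels remain optimal, because $r$ does not affect the ranking of labels. Reporting $I_k$ then pays
\[
\ell_k(r)=E[U(t)+(t-r)q(t)\mid t\in I_k].
\]
Its slope is $-q_k$, where $q_k=E[q(t)\mid t\in I_k]$. On the interior of $I_k$ we have $0\le U-\ell_k\le\delta^2$.

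Let $\tilde q=q_k$ on $I_k$, and let $\tilde U(r)=U(1)+\int_r^1\tilde q$. For any $t_k\in I_k$, the identity $\int_{I_k}(q_k-q)f_r=0$ gives
\[
\Bigl|\int_{I_k}(q_k-q)\Bigr|=\Bigl|\int_{I_k}(q_k-q)\Bigl(1-\frac{f_r}{f_r(t_k)}\Bigr)\Bigr|\le|I_k|\,\frac{\delta\osc(\delta)}{\min f_r}.
\]
The integral over part of one interval is at most $\delta^2$ in absolute value. Consequently
\[
\sup_r|\tilde U(r)-U(r)|\le\Delta:=\delta^2+\frac{\delta\osc(\delta)}{\min f_r}.
\]

\emph{Payments.} On $I_k$ the difference $\tilde U-\ell_k$ is a constant of absolute value at most $2\Delta$. Subtract this constant from the payment after report $(s,I_k)$. The payoff from that report becomes the line that supports the convex function $\tilde U\ge0$ on $I_k$. Thus interim IR holds, and no deviation with a true prior report is profitable. A false prior report pays at most $U(r)+2\Delta\le\tilde U(r)+3\Delta$. Revenue is at least $R^*-2n\Delta$. If $|\mathcal S|=1$, no further step is needed.

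\emph{Prior reports.} Consider the mechanism that assigns $\pi^0$, allocates with probability $\widehat s/n$, and charges $(a\widehat s+(b-a)\widehat s^{\,2}/2)/n\ge0$. It satisfies interim IR, and a false prior report loses at least
\[
\rho=\frac{b-a}{2n}\min_{s\ne s'}(s-s')^2>0.
\]
Use it with probability $3\Delta/(\rho+3\Delta)$, and use the pooled mechanism otherwise. No false prior report is then profitable, so the mixture is an $m$-interval mechanism. It loses at most $(2n+3b/\rho)\Delta$. The bound follows from $\osc(\delta)\le\lceil A_0\rceil\osc(1/m)$.
\end{proof}

\subsection{The two-bidder illustration}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Let $G(s,\pi)$ be the expected largest posterior value. Under the baseline assumptions, Proposition~1 of \citet{Ozbek} expresses revenue as expected allocated posterior value, minus learning costs evaluated at the scale $r+F_r(r)/f_r(r)$, minus the nonnegative payoffs of the types with $r=1$. With uniform costs, every $M\in\mathcal M^0$ therefore satisfies
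\begin{equation}\label{eq:upper}
\Rev(M)\le E\Bigl[G(s,\pi)-\sum_i2r_iC(\pi_i)\Bigr].
\end{equation}
At the prior profile $(0,0)$ we have $G=0$. At $(0,\frac12)$ and $(\frac12,0)$ we have $G=\frac12$. At $(\frac12,\frac12)$ we have $G=\frac12$ if nobody is informed, and $G=\frac34$ otherwise.

\medskip
(i) Maximizing the integrand of \eqref{eq:upper} pointwise gives
\[
\tfrac14+\tfrac14E\bigl[\tfrac34-2C_1\min(r_1,r_2)\bigr]=\tfrac7{16}-\tfrac{C_1}6.
\]
The following mechanism attains this value. A bidder who reports prior $0$ gets nothing and pays nothing. If only one bidder reports $\frac12$, she wins without learning. If both do, the one with the lower cost report is informed, with ties broken by index. She wins after reporting the high signal, and her opponent wins otherwise. Report $(\frac12,\widehat r)$ carries the fee
\[
\tfrac12-\tfrac{\widehat r}8-\tfrac{C_1}4(1-\widehat r^{\,2})>0.
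\]
Prior $0$ does not want to pay this fee. For type $(\frac12,r)$, truthful labels are optimal, and report $(\frac12,\widehat r)$ yields allocated value $\frac12-\frac{\widehat r}8$ and payoff
\[
\tfrac{C_1}4(1-\widehat r^{\,2})-\tfrac{C_1}2r(1-\widehat r).
\]
This is largest at $\widehat r=r$, where it is nonnegative. Expected fees total $\frac7{16}-\frac{C_1}6$, so this number is $R^*$.

Now take an $m$-interval mechanism. With probability $|I_k|^2/4$, both priors are $\frac12$ and both costs lie in $I_k$. On this event the assignment does not depend on the costs. The conditional mean of either cost exceeds that of their minimum by $|I_k|/6$. So the conditional mean of the integrand in \eqref{eq:upper} falls short of that of its pointwise maximum by at least $C_1|I_k|/3$. The total loss is at least
\[
\frac{C_1}{12}\sum_k|I_k|^3\ge\frac{C_1}{12m^2}=\frac1{192m^2}.
\]

\medskip
(ii) Call a prior \emph{high} if $s\ge\frac14$ and \emph{low} otherwise. Put $s^0=\frac12$ for high priors and $s^0=0$ for low priors. Choose a positive density on $[0,\frac12]$ under which high priors have probability $\frac12$ and $E|s-s^0|\le\epsilon_0:=10^{-6}$.

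\emph{Interval mechanisms.} Fix an interval mechanism, a bidder, and a cost interval $I$. The payoff from reporting $(\widehat s,I)$ and sending true labels is affine in the true type. Write its gradient as $(g(\widehat s),-q(\widehat s))$. Add the two incentive constraints between $(s,r)$ and $(s',r')$, and take the supremum over $r,r'\in I$:
\[
|I|\,|q(s)-q(s')|\le(g(s)-g(s'))(s-s').
\]
In particular, $g$ is nondecreasing. For $s'<s$, summing this inequality along a subdivision of $[s',s]$ of mesh $t$ gives $|I|\,|q(s)-q(s')|\le t\,(g(s)-g(s'))$. Letting $t\to0$ shows that $q$ does not depend on the prior. Hence
\[
\sum_iE[2r_iC(\pi_i)]=\sum_iE[2r_iC(\pi_i)\mid s_i\text{ high}]\ge E\Bigl[\mathbf 1\{s_1,s_2\text{ high}\}\sum_i4r_iC(\pi_i)\Bigr].
\]
The function $G$ is $1$-Lipschitz in each prior, because it is a maximum over allocation rules of expectations of $[0,1]$-valued functions of the values. So \eqref{eq:upper} and $4C_1=\frac14$ give
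\[
R_m^{\mathrm{int}}\le2\epsilon_0+\tfrac14+\tfrac14E\bigl[\tfrac34-4C_1\min(r_1,r_2)\bigr]=\tfrac7{16}-\tfrac{C_1}3+2\epsilon_0.
\]

\emph{Self-selected categories.} Use a table with the two categories low and high, and let $\bar s$ be the mean high prior. A low report gets nothing and pays nothing. A lone high bidder wins without learning. Of two high bidders, one is informed at random; she wins after reporting the high signal, and her opponent wins otherwise. Put $g_0=1-\bar s/4\in[\frac78,1]$, and charge a high report the fee $g_0/2-C_1/4$.

Truthful labels are optimal for every type, and a high report pays
\[
g_0\bigl(s-\tfrac12\bigr)+\tfrac{C_1}4(1-r).
\]
This is negative for low priors and at least $-|s-s^0|$ for high priors. The table therefore has regret at most $2\epsilon_0$. Its revenue is at least $\frac7{16}-\frac{C_1}4$. Lemma~\ref{lem:repair} now yields
\[
R^*-R_m^{\mathrm{int}}\ge\frac{C_1}{12}-2\sqrt{2\epsilon_0}-2\epsilon_0>\frac1{500}.\qedhere
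\]
\end{proof}

\end{document}
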